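# A hierarchy of anomalous exponents in the inverse spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse spin glass is the maximum entropy model of $N$ binary variables whose histogram of pair correlations has prescribed moments. We ask how much entropy the histogram costs. Fix an even number of moments of a nondegenerate histogram with nonnegative mean, and scale the correlations by $\epsilon$. Let $k$ be the order of the first negative odd moment. For nearly symmetric histograms and $N^{-1}\ll\epsilon\ll N^{-1/k}$, we prove that the entropy lies below $N\ln2$ by an amount of order $(N\epsilon)^{k/(k-1)}$. For $k=3$ no closeness to symmetry is needed, and in that range no histogram has a larger exponent. When $k$ is finite, every model of the data needs at least of order $(N\epsilon)^{k/(k-1)}$ blocks. At the critical scale $\epsilon=N^{-1/2}$, arbitrarily small changes of sufficiently many Gaussian moments thus produce entropy deficits $N^{3/4},N^{5/8},N^{7/12},\dots$ in place of $N^{1/2}$. We also show that in each of these regimes the maximum entropy model has a band of critical modes, and we find its size and location up to constants.

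---

Correlations lower the entropy of a system, and the maximum entropy method measures how much of this loss is forced by a given set of observations [1]. In a large network the loss can be substantial even when every pair is weakly correlated [2]. Consider a distribution $P$ of spins $\sigma_1,\dots,\sigma_N=\pm1$, with entropy $S(P)$ and correlations $C_{ij}=\langle\sigma_i\sigma_j\rangle$. Its entropy deficit and the moments of its correlation histogram are

$$
D(P)=N\ln 2-S(P),\qquad C_n=\frac1{N(N-1)}\sum_{i\ne j}C_{ij}^{\,n}. \tag{1}
$$

Castellana and Bialek [3] proposed minimizing $D$ with only $C_1,\dots,C_R$ held fixed, and called this problem the inverse spin glass. They treated two moments with an ansatz of two blocks of spins, and three moments with three blocks. With two moments they found a mean field critical regime at correlations of order $N^{-1/2}$. They conjectured that the number of blocks grows with $R$, and expected mean field scaling to persist for every finite $R$.

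Other work on entropy and correlations starts from the whole matrix $C_{ij}$. It includes small correlation expansions [4,5], bounds on the largest and smallest entropy [6], and numerical studies of matrices drawn from a measured histogram [7]. The nearest mathematical results concern eigenvalues of graphs. An $M$-vertex regular graph of fixed density below one half has second eigenvalue at least of order $M^{1/3}$ [8,9], and certain strongly regular graphs attain this order [10]. Entrywise products of positive matrices, which we also use, are a central tool there [9,11]. These results concern matrices with two distinct entries and do not address entropy.

Here we ask how the least possible deficit depends on the *shape* of the histogram. We make no ansatz. We find that the signs of the odd moments can change its exponent, and that four moments can already force the number of blocks to diverge with $N$. Complete proofs are in the Supplemental Material.

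To separate shape from scale, fix an even $R$ and impose

$$
C_n=c_n\,\epsilon^n,\qquad n=1,\dots,R, \tag{2}
$$

with $\epsilon>0$. Let $\Omega\subset\mathbb R^R$ be the interior of the set of moment vectors of probability distributions on the line. It contains the moment vector of every distribution with infinite support and finite $R$th moment. We call $c$ *admissible* if $c\in\Omega$ and $c_1\ge0$. The scaling variable is

$$
\tau=N\epsilon .
$$

The high temperature phase of Ref. [3] has $\tau=O(1)$, and its critical regime has $\tau$ of order $\sqrt N$. We study large $\tau$, where $c_1\geq0$ is necessary because $C_1\ge-1/(N-1)$.

We say that $P$ has $B$ *blocks* if the spins can be divided into $B$ classes such that $C_{ij}$, for $i\ne j$, depends only on the classes of $i$ and $j$. An Ising model with block-constant couplings has this property by symmetry. Let $D_*$ be the least deficit, and $B_*$ the least number of blocks, among all distributions obeying Eq. (2). The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend on $c$ but not on $N$ or $\epsilon$. The thresholds $\tau_0$ and $\delta>0$ below also depend only on $c$.

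The simplest candidate is a Mattis-type model [12]. Draw one common sign, and then draw the spins independently with means $\pm\sqrt\epsilon\,u_i$. For bounded $u_i$ this gives $C_{ij}=\epsilon u_iu_j$ at a cost $D\lesssim\tau$. Up to diagonal terms, however, each moment is a square, so no odd moment can be negative. This suggests defining

$$
k=\text{the least odd }n\le R\text{ with }c_n<0,\qquad \gamma=\frac{k}{k-1}. \tag{3}
$$

If there is no such $n$, we put $k=\infty$, $\gamma=1$ and $N^{-1/k}=1$.

**Theorem 1.** *Let $c$ be admissible and $\tau\ge\tau_0$. Every $P$ obeying Eq. (2) has $D(P)\gtrsim\tau^\gamma$. If $k<\infty$, its number of blocks is also $\gtrsim\tau^\gamma$.*

The exponent comes from a competition. Large positive eigenvalues of $C-I$ cost entropy in proportion to their sum, while the other eigenvalues cost in proportion to the sum of their squares. The first part of the matrix is positive semidefinite, so its odd moments are nonnegative. It can resemble a histogram with $c_k<0$ only by having rare, very large entries, which the second part must cancel. If these entries have height $d\epsilon$, the two costs are roughly $\tau d$ and $\tau^2/d^{k-2}$. Their sum is smallest at order $\tau^{k/(k-1)}$.

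Near any symmetric histogram, every one of these bounds is attained.

**Theorem 2.** *Let $c^*\in\Omega$ have vanishing odd components. Then $c^*$ has a neighborhood $U$ with the following property. If $c\in U$ is admissible, $\tau\ge\tau_0$ and $\epsilon\le\delta N^{-1/k}$, then Eq. (2) can be satisfied exactly, and*

$$
D_*\asymp\tau^{\gamma}. \tag{4}
$$

*Moreover $B_*\asymp\tau^\gamma$ if $k<\infty$, while $B_*$ is bounded if $k=\infty$.*

The range of $\epsilon$ is optimal up to a constant. Entrywise powers of $C$ are positive semidefinite, so $C_k\ge-1/(N-1)$, and $c_k<0$ is impossible for $\epsilon\gg N^{-1/k}$.

The construction starts from $M$ auxiliary spins that saturate this inequality, with correlations of order $M^{-1/k}$. They come from the pseudorandom graphs without short odd cycles of Alon and Kahale [13]. We let each auxiliary spin be the majority of a block of order $N/M$ physical spins. This costs at most one bit per block and multiplies the correlations by a factor of order $M/N$. Thus $\tau\asymp M^{1-1/k}$ and $D\lesssim M\asymp\tau^\gamma$.

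A histogram far from symmetry needs a more flexible auxiliary system. Using quadratic Gauss sums, we build one with any admissible moments at the scale $M^{-1/3}$.

**Theorem 3.** *Let $c$ be any admissible vector. If $\tau\ge\tau_0$ and $\epsilon\le\delta N^{-1/3}$, then Eq. (2) can be satisfied exactly, and $D_*,B_*\lesssim\tau^{3/2}$. In particular, if $R\ge4$ and $c_3<0$, then*

$$
D_*\asymp B_*\asymp\tau^{3/2}. \tag{5}
$$

Our constructions need not be the maximum entropy models themselves. The matching bounds nevertheless constrain the spectrum of the true maximizers.

**Theorem 4.** *Let $c$ be admissible, let $A>0$, and put $\chi=\tau^{2-\gamma}$. There is $L=L(c,A)$ such that, if $\tau\ge L$ and $P$ obeys Eq. (2) with $D(P)\le A\tau^\gamma$, then*

$$
\#\{\text{eigenvalues of } C-I \text{ in } [\chi/L,\,L\chi]\}\asymp\tau^{2\gamma-2}, \tag{6}
$$

*with constants depending on $c$ and $A$. This applies to every maximum entropy model under the hypotheses of Eq. (4) or Eq. (5).*

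In zero field, the eigenvalues of $C$ are the susceptibilities of collective modes. At the critical scale $\epsilon=N^{-1/2}$, Theorems 2 and 4 give the following orders of magnitude.

| First negative odd moment | Deficit $D_*$ | Blocks $B_*$ | Modes in the band | Their susceptibility |
|---|---|---|---|---|
| $3$ | $N^{3/4}$ | $N^{3/4}$ | $N^{1/2}$ | $N^{1/4}$ |
| $5$ | $N^{5/8}$ | $N^{5/8}$ | $N^{1/4}$ | $N^{3/8}$ |
| $7$ | $N^{7/12}$ | $N^{7/12}$ | $N^{1/6}$ | $N^{5/12}$ |
| none | $N^{1/2}$ | $1$ | $1$ | $N^{1/2}$ |

The last row has the mean field scaling found in Ref. [3]. For given $R$, all $R/2$ regimes meet at the Gaussian moments.

It is useful to compare these results with the direct spin glass. The paramagnetic Sherrington–Kirkpatrick model has correlations of order $N^{-1/2}$ and a deficit proportional to $N$ [14]. Theorem 3 bounds the deficit of the inverse spin glass at this scale by order $N^{3/4}$, whatever admissible moments are fixed.

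Drawing correlations independently from a histogram is also far from optimal. For a bounded, centered histogram and $\epsilon\le\delta N^{-1/2}$, the resulting $C-I$ has norm at most one with high probability [15]. Lemma 1 below then gives $D\gtrsim\tau^2$. The same lemma shows that, under the hypotheses of Theorem 3, every maximum entropy model has an eigenvalue $\gtrsim\tau^{1/2}$. Maximizing entropy therefore produces a diverging susceptibility for every admissible shape.

*Discussion* – When correlations are weak but $N\epsilon$ is large, the number of constrained moments does not control the complexity of the inverse spin glass. With four moments near the Gaussian values, changing the sign of an arbitrarily small $c_3$ changes the required number of blocks from bounded to order $\tau^{3/2}$. The entropy and the spectrum then acquire exponents that no fixed block ansatz can produce. It matters that the next even moment is constrained too. Without $C_4$, about $\sqrt N$ perfectly anticorrelated pairs would supply a negative third moment at the critical scale.

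We have determined orders of magnitude, and have not found the prefactors or the maximizers themselves. In particular, $B_*$ is only a lower bound on the number of blocks of a maximizer. For histograms far from symmetry with $c_3\ge0$, we prove only $\tau^\gamma\lesssim D_*\lesssim\tau^{3/2}$ in the range of Theorem 3. Further exponents may occur there.

---

# Supplemental Material

## LOWER BOUNDS

Here we prove Theorems 1 and 4. Write $K=C-I$. This matrix has zero diagonal and eigenvalues $\kappa\ge-1$. We write $\|\cdot\|_F$ for the Frobenius norm, and $G\succeq0$ when $G$ is positive semidefinite.

### Entropy

The first lemma uses the standard decoupling proof of the Hanson–Wright inequality [16].

**Lemma 1.** *Every $P$ satisfies $\sum_\kappa\min(\kappa^2,|\kappa|)\le32\,D(P)$.*

*Proof.* Let $J$ be symmetric with operator norm at most $1/16$, and put $H=\sum_{i\ne j}J_{ij}\sigma_i\sigma_j$. Then $H$ is the average, over a uniformly random set of sites $\mathcal I$, of

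$$
H_{\mathcal I}=4\sum_{i\in\mathcal I,\,j\notin\mathcal I}J_{ij}\sigma_i\sigma_j .
$$

Let $\langle\cdot\rangle_0$ be the average over independent fair spins. Since $\cosh x\le e^{x^2/2}$, the average $\langle e^{H_{\mathcal I}}\rangle_0$ does not decrease when we replace the spins by standard Gaussians, first in $\mathcal I$ and then outside it. If $s$ runs over the singular values of the $\mathcal I\times\mathcal I^c$ submatrix of $J$, this gives

$$
\langle e^{H_{\mathcal I}}\rangle_0\le\prod_s(1-16s^2)^{-1/2}\le e^{16\sum s^2}\le e^{8\|J\|_F^2}.
$$

By Jensen's inequality the same bound holds for $\langle e^H\rangle_0$. The Gibbs variational inequality now yields

$$
D(P)\ge\langle H\rangle-\ln\langle e^H\rangle_0\ge\operatorname{tr}(JK)-8\|J\|_F^2 .
$$

Take $J$ with the eigenvectors of $K$ and eigenvalues $\min(\kappa,1)/16$. The first term equals $\frac1{16}\sum\min(\kappa^2,|\kappa|)$, and the second is at most half of it. ∎

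In the next lemma, products and powers of matrices are entrywise. We write $\mathbb EX=N^{-2}\sum_{i,j}X_{ij}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. By Schur's theorem, an entrywise product of positive semidefinite matrices is positive semidefinite, and so has nonnegative $\mathbb E$.

**Lemma 2.** *Let $k\ge3$ be odd. Consider a sequence of real symmetric matrices $X=G_1+G_2+W$, of arbitrary sizes $N$, with $G_1,G_2\succeq0$ and $\|X\|_{k+1}$ bounded. Put*

$$
G=G_1+G_2,\qquad d_1=1+\frac{\operatorname{tr}G_1}N,\qquad d=1+\frac{\operatorname{tr}G}N .
$$

*If $\|G_2\|_2\to0$ and $d_1d^{k-3}\|W\|_2^2\to0$, then $\liminf\mathbb EX^k\ge0$.*

*Proof.* Fix $\zeta\in(0,1)$. In all the matrices, set to zero the rows and columns $i$ for which $(G_1)_{ii}>d_1/\zeta$ or $G_{ii}>d/\zeta$. There are at most $2\zeta N$ such indices. By Hölder's inequality, $\mathbb EX^k$ changes by at most $(4\zeta)^{1/(k+1)}\|X\|_{k+1}^k$. Since $\zeta$ is arbitrary, it suffices to prove the conclusion for the modified matrices, keeping the original numbers $d_1,d$. Positivity is preserved, so now $|G_1|\le d_1/\zeta$ and $|G|\le d/\zeta$ entrywise.

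Let $Y$ equal $G$ on the entries where $|G|\le2|X|$, and zero on the others. On those other entries $|W|\ge|G|/2\ge|X|$. Hence, entrywise,

$$
|Y|\le2|X|,\qquad|Y-X|\le|W|,\qquad 0\le G^{k-1}-Y^{k-1}\le4(d/\zeta)^{k-3}W^2. \tag{S1}
$$

It follows that $\|G\|_{k-1}$ is bounded. Every term in the binomial expansion of $\mathbb E(G_1+G_2)^{k-1}$ is nonnegative, and $k-1$ is even, so $\|G_1\|_{k-1}$ is bounded too. Schur's theorem and Eq. (S1) also give

$$
0\le\mathbb E\,G_1G^{k-1}=\mathbb E\,G_1Y^{k-1}+o(1). \tag{S2}
$$

The difference $G_1-X=-G_2-W$ tends to zero in $L^2$ and is bounded in $L^{k-1}$. It therefore tends to zero in $L^{(k+1)/2}$: this exponent is $2$ when $k=3$, and lies strictly between $2$ and $k-1$ otherwise. Likewise $Y-X$ tends to zero in $L^2$ and is bounded in $L^{k+1}$, so it tends to zero in $L^k$. By Hölder's inequality,

$$
|\mathbb E\,G_1Y^{k-1}-\mathbb EX^k|\le\|G_1-X\|_{\frac{k+1}2}\|Y\|_{k+1}^{k-1}+k2^{k}\|X\|_k^{k-1}\|Y-X\|_k\to0 .
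$$

Together with Eq. (S2), this proves the lemma. ∎

We always apply Lemma 2 to $X=K/\epsilon$, for which $\mathbb EX^n=(1-1/N)c_n$ when $n\le R$. If $k$ is finite then $k+1\le R$, because $R$ is even. Thus $\|X\|_{k+1}$ is bounded, and $\mathbb EX^k\le c_k/2<0$. We also use the identity

$$
(k-2)(\gamma-1)+(\gamma-2)=0. \tag{S3}
$$

For finite $k$ we claim that there is $a_0>0$ such that, for large $\tau$, every decomposition $K=K_1+K_2$ with $K_1\succeq0$ satisfies

$$
\operatorname{tr}K_1+\|K_2\|_F^2\ge a_0\tau^\gamma. \tag{S4}
$$

Otherwise there is a sequence with $\tau\to\infty$ along which the left side is $o(\tau^\gamma)$. Take $G_1=K_1/\epsilon$, $G_2=0$ and $W=K_2/\epsilon$. Then $d_1=d=o(\tau^{\gamma-1})$ and $\|W\|_2^2=o(\tau^{\gamma-2})$. By Eq. (S3), Lemma 2 applies and contradicts $c_k<0$.

Now let $K_1$ be the spectral part of $K$ with $\kappa>1$. By Lemma 1 the left side of Eq. (S4) is at most $32D$, so $D\gtrsim\tau^\gamma$.

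For $k=\infty$, note that $\|K\|_F\asymp\tau$, since $c_2>0$ on $\Omega$. Once $\|K\|_F\ge1$, we have $\min(\kappa^2,|\kappa|)\ge\kappa^2/\|K\|_F$. Lemma 1 then gives $32D\ge\|K\|_F\gtrsim\tau$.

### Number of blocks

Let $k$ be finite, and suppose that $P$ has at most $B=\lceil a_0\tau^\gamma/30\rceil$ blocks. Subdivide them into at most $2B$ pieces of size at most $\lceil N/B\rceil$. Write $K=K'+V$, where $V$ consists of the entries within pieces. At most $N^2/B$ entries of $V$ are nonzero, so Hölder's inequality gives

$$
\|V\|_F^2\le c_{k+1}^{2/(k+1)}\,\tau^2B^{-(k-1)/(k+1)} .
$$

The ratio of the right side to $B$ is $O(\tau^{-2/(k^2-1)})$. Hence $\|V\|_F^2\le B$ for large $\tau$.

The matrix $K'$ has trace zero. It is constant on each product of two pieces, so its rank is at most $2B$. Split it into spectral parts, $K'=K'_+-K'_-$, and let $\Pi$ project onto the range of $K'_-$. From $I+K'+V\succeq0$ we get $0\preceq K'_-\preceq\Pi(I+V)\Pi$. Therefore

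$$
\|K'_-\|_F\le\sqrt{2B}+\sqrt B\le3\sqrt B,\qquad \operatorname{tr}K'_+=\operatorname{tr}K'_-\le\sqrt{2B}\,\|K'_-\|_F\le5B .
$$

With $K_1=K'_+$ and $K_2=V-K'_-$, the left side of Eq. (S4) is at most $21B$. This is a contradiction for large $\tau$, and Theorem 1 is proved. ∎

### Spectrum

Let $\Sigma_L$ be the sum of $\kappa^2$ over the eigenvalues in $[\chi/L,L\chi]$. We claim that there is $L\geq1$ for which $\tau\ge L$ and $D\le A\tau^\gamma$ imply $\Sigma_L\ge\tau^2/L$. Since $\Sigma_L\le c_2\tau^2$, the number of eigenvalues in the interval then lies between $\tau^2/(L^3\chi^2)$ and $c_2L^2\tau^2/\chi^2$. This is Theorem 4.

If the claim fails, take a sequence of counterexamples with $L\to\infty$. Let $\epsilon G_1$, $\epsilon G_2$ and $\epsilon W$ be the spectral parts of $K$ with $\kappa>L\chi$, with $1<\kappa\le L\chi$, and with $\kappa\le1$. Lemma 1 and $\|K\|_F^2\le c_2\tau^2$ give

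$$
\|W\|_2^2\le32A\tau^{\gamma-2},\qquad d\le1+32A\tau^{\gamma-1},\qquad d_1\le1+\frac{c_2\tau^{\gamma-1}}L,
$$

$$
\|G_2\|_2^2\le\tau^{-2}\Big(\Sigma_L+\frac\chi L\,32A\tau^\gamma\Big)\le\frac{1+32A}L .
$$

For finite $k$, Eq. (S3) and Lemma 2 contradict $c_k<0$. For $k=\infty$ we have $\chi=\tau$, so $G_1=0$ once $L^2>c_2$. Then $\|X\|_2\to0$, which contradicts $c_2>0$. ∎

## CONSTRUCTIONS

Here we prove the upper bounds in Theorems 2 and 3. The matching lower bounds are Theorem 1. We use two classical results.

* **Richter's theorem** [17]. The first $R$ moments of a probability distribution, if finite, are also those of a distribution with finitely many atoms.
* **Weil's bounds** [18]. Let $F$ be a finite field. If $\psi$ is a nontrivial additive character and $f$ is a polynomial of degree prime to the characteristic, then $|\sum_x\psi(f(x))|\le(\deg f-1)\sqrt{|F|}$. In odd characteristic the same bound holds for $\sum_x\eta(f(x))$, where $\eta$ is the quadratic character and $f$ is squarefree and nonconstant.

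Both proofs pass from auxiliary spins to physical spins by a majority rule.

**Lemma 3.** *Let $\Gamma$ be the correlation matrix of a distribution of $M$ spins. Let $m$ be odd and $0\le\rho\le1/(3m)$. There is a distribution of $M$ blocks of $m$ spins, with deficit at most $M\ln2$, whose correlations are zero within blocks and $\rho\Gamma_{ab}$ between blocks $a\ne b$.*

*Proof.* Draw the auxiliary spins $s_a$. Given these, draw the blocks independently, with block $a$ uniform among its configurations of majority $s_a$. The entropy is at least $M(m-1)\ln2$.

The product of two distinct spins in one block is unchanged when the block is flipped. Its conditional mean therefore equals its mean for fair spins, which is zero. A single spin in block $a$ has conditional mean $s_a\langle|Z|\rangle_0/m$, where $Z$ is a sum of $m$ fair signs. By Hölder's inequality,

$$
\langle|Z|\rangle_0^2\ge\langle Z^2\rangle_0^3/\langle Z^4\rangle_0\ge m/3 .
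$$

So the correlations between blocks are $\rho_m\Gamma_{ab}$, with $\rho_m\ge1/(3m)$. Finally, multiply each spin by an independent random sign of mean $\sqrt{\rho/\rho_m}$. This does not lower the entropy. ∎

### Nearly symmetric case

The next lemma is the construction of Alon and Kahale [13], restated for spins. We include the proof for completeness.

**Lemma 4.** *Let $j\ge3$ be odd, let $q\ge16j^2$ be a power of two, and put $M=q^j$. There is a distribution of $M$ spins with $|\Gamma_{ab}|\le64j^2/q$ for $a\ne b$, and with $\sum_{a\ne b}\Gamma_{ab}^{\,n}=-M$ for every odd $n\le j$.*

*Proof.* On $\mathbb F_q$ put $\psi(x)=(-1)^{\operatorname{Tr}x}$ and $F_\pm=\{x:\psi(x^{2j+1})=\pm1\}$. Weil's bound gives $2|F_\pm|\ge q-2j\sqrt q\ge q/2$. For $a\in\mathbb F_q^j$ define

$$
f_a(x)=\sum_{i=1}^ja_ix^{2i-1},\qquad s_a=\psi\big(f_a(x)+f_a(y)\big),
$$

where $x\in F_+$ and $y\in F_-$ are independent and uniform. Then $\Gamma_{ab}$ is the product of the two numbers

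$$
\frac1{2|F_\pm|}\sum_{x\in\mathbb F_q}\psi(f_{a+b}(x))\big(1\pm\psi(x^{2j+1})\big).
$$

For $a\ne b$, Weil's bound shows that each has modulus at most $8j/\sqrt q$.

By orthogonality of characters, $M^{-2}\sum_{a,b}\Gamma_{ab}^{\,n}$ is the probability that $n$ independent pairs $(x_l,y_l)$ satisfy $\sum_l(x_l^e+y_l^e)=0$ for all odd $e<2j$. Squaring extends these equations to all $1\le e\le2j$. The list of the $x_l$ and $y_l$ has at most $2j$ members, so the Vandermonde determinant forces every nonzero element to occur in it an even number of times. This is impossible, since $0\notin F_-$ and the list has an odd number of members in $F_-$. The probability is thus zero, and removing the diagonal leaves $-M$. ∎

*Proof of Theorem 2.* We combine independent groups of spins, and leave any unused spins free. Each group is multiplied by its own fair sign. This preserves its correlations, does not lower its entropy, and makes correlations between groups vanish. Deficits then add, and so do the *contributions*

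$$
p_n=\frac1{N(N-1)}\sum_{i\ne i'\text{ in the group}}(C_{ii'}/\epsilon)^n .
$$

We need the contributions to sum to $c$. We use the convexity of $D$, and the fact that one spin of mean $\mu$ has deficit at most $\mu^2$. By choosing $\tau_0$ and $\delta$, we can make $N$ as large and $\epsilon$ as small as needed.

Fix distinct real numbers $u_1^*,\dots,u_R^*$ placed symmetrically about zero. Their power sums $y_n^*=\sum_l(u_l^*)^n$ vanish for odd $n$ and are positive for even $n$. Choose $0<\beta<1/(2R)$ so small that the vector with components

$$
\frac{c_n^*-\beta^2(y_n^*)^2}{(1-2R\beta)^2}
$$

lies in $\Omega$. By Richter's theorem and symmetrization, these are the moments of a symmetric random variable $Z$ with finitely many values.

*The symmetric group.* Let $z_1<\dots<z_\ell$ be the values of $|Z|$, and put $z_0=0$. Choose nested sets of sites $E_1\supset\dots\supset E_\ell$ with

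$$
|E_l|=2\left\lfloor\tfrac12(1-2R\beta)N\sqrt{\Pr(|Z|\ge z_l)}\right\rfloor,
$$

and signs $\xi_i$ that sum to zero on each $E_l$. Pick $l$ with probability $(z_l-z_{l-1})/z_\ell$. Given $l$, draw the spins of $E_1$ independently, with means $\xi_i\sqrt{\epsilon z_\ell}$ on $E_l$ and zero elsewhere.

Then $C_{ii'}=\epsilon\,\xi_i\xi_{i'}z_l$, where $l$ is now the largest index with $i,i'\in E_l$. As $N\to\infty$,

$$
p_n^{\rm sym}\to c_n^*-\beta^2(y_n^*)^2. \tag{S5}
$$

For odd $n$, the sum of $(\xi_i\xi_{i'}z_l)^n$ vanishes when the diagonal is included. The diagonal terms are nonnegative, so $p_n^{\rm sym}\le0$. This group has at most $2\ell$ blocks and deficit at most $z_\ell\tau$.

*The code groups.* There is one such group for each odd $j$ with $k\le j<R$, and none if $k=\infty$. Let $q$ be the least power of two with $q^{j-1}\ge3\tau$. For large $\tau_0$ we have $q\geq16j^2$. Also

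$$
M=q^j\lesssim\tau^{j/(j-1)}\le\tau^\gamma\le\delta N ,
$$

so $M\le\beta N$ for small $\delta$. Let $m$ be the largest odd integer not exceeding $\beta N/M$, so that $mM\ge\beta N/3$.

Apply Lemmas 3 and 4 with $\rho=\theta_j\epsilon q/(64j^2)$, where $\theta_j\in[0,1]$. This is allowed, since $3m\rho\le3\tau/q^{j-1}\le1$. The group has $M$ blocks and deficit at most $M\ln2$. Its contribution satisfies

$$
|p_n^{(j)}|\le\theta_j\ \text{ for all }n,\qquad p_n^{(j)}\le0\ \text{ for odd }n\le j,\qquad p_j^{(j)}\le-b_j\theta_j^{\,j}, \tag{S6}
$$

where $b_j=(\beta/3)^2(64j^2)^{-j}$.

Define the $\theta_j$ in increasing order of $j$ by

$$
b_j\theta_j^{\,j}=|c_j|+\sum_{k\le l<j,\ l\text{ odd}}\theta_l .
$$

They do not depend on $N$ or $\epsilon$, and they tend to zero as $c\to c^*$. In particular they are at most one when $U$ is small. Let $r=c-\sum_jp^{(j)}$. Then $r\to c^*$ as $c\to c^*$, uniformly in $N$ and $\epsilon$.

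All odd components of $r$ are nonnegative. For odd $n<k$, Eq. (S6) gives $r_n\ge c_n\ge0$. For odd $n\ge k$, it gives $r_n\ge c_n+|c_n|\geq0$.

*The Mattis group.* This group makes the moments exact. Take $R$ blocks of $m_0=\lfloor\beta N\rfloor$ independent spins, with mean $\sqrt\epsilon\,u_l$ in block $l$ before the common sign is applied. With $y_n=\sum_lu_l^n$, its contribution is

$$
\frac{m_0^2y_n^2-m_0\sum_lu_l^{2n}}{N(N-1)} .
$$

The Jacobian of $u\mapsto y$ at $u^*$ is a nonzero multiple of a Vandermonde determinant with distinct nodes. So there is a continuous inverse $u(y)$ on a closed ball about $y^*$. The contributions of all groups sum to $c$ if

$$
y_n=\left[\frac{N(N-1)}{m_0^2}\,(r_n-p_n^{\rm sym})+\frac1{m_0}\sum_lu_l(y)^{2n}\right]^{1/2},\qquad n=1,\dots,R. \tag{S7}
$$

By Eq. (S5), the bracket tends to $(y_n^*)^2$ uniformly on the ball as $c\to c^*$ and $N\to\infty$. For even $n$ it is therefore positive. For odd $n$ it is nonnegative, because $r_n\ge0\ge p_n^{\rm sym}$. For small $U$ and large $N$, the right side of Eq. (S7) thus maps the ball continuously into itself, and Brouwer's theorem gives a solution. This group has deficit $O(\tau)$.

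The three kinds of groups use at most $(1-2R\beta)N$, $R\beta N/2$ and $R\beta N$ spins, so they fit. The total deficit is $O(\tau^\gamma)$. The number of blocks is $O(\tau^\gamma)$, and it is bounded when $k=\infty$. ∎

### General case

The character sums below are of the kind that underlie Kasami sequences and the graphs of Ref. [10]. The added step is to prescribe their signs, using the Graham–Spencer argument for quadratic residues [19]. This is what allows an arbitrary histogram.

**Lemma 5.** *Let $c\in\Omega$. There are a neighborhood $U'$ of $c$ and constants $\theta,q_0>0$ with the following property. For every power of three $q\ge q_0$, and every $c'\in U'$ with $c_1'\ge0$, some distribution of $M=q^3$ spins has correlation moments exactly $c_n'(\theta/q)^n$ for $n=1,\dots,R$.*

*Proof.* We construct a symmetric $M\times M$ matrix $X$ with zero diagonal, bounded entries, off-diagonal moments $c'$, and least eigenvalue at least $-O(q)$. We then realize a multiple of it by spins. All implied constants are independent of $q$ and $c'$.

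*A template for the histogram.* The vector $c$ is represented by at least $R$ distinct atoms $z_l$, finite in number, with weights $w_l>0$. To see this, write $c$ as a mixture of a nearby point of $\Omega$ and the moment vector of a distribution on $R$ points, and apply Richter's theorem to the former.

The derivative of $(\sum_lw_lz_l^n)_{n\le R}$ with respect to $z$ has rank $R$. By the implicit function theorem there is a bounded Lipschitz map $z(w',c')$, defined on a product of open balls about $w$ and $c$, such that

$$
\sum_lw_l'\,z_l(w',c')^n=c_n',\qquad n=1,\dots,R. \tag{S8}
$$

Here the $w'_l$ need not sum to one. Let $U'$ be a strictly smaller ball about $c$.

Fix $s$ large, and partition $\mathbb F_3^s$ into sets $Q_l=-Q_l$ whose vector of densities $w^0$ lies in the ball about $w$. Let $f_0$ take the value $z_l(w^0,c')$ on $Q_l$. With $\omega=e^{2\pi i/3}$, write

$$
f_0(y)=\sum_{v\in\mathbb F_3^s}\hat f_0(v)\,\omega^{v\cdot y}.
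$$

Since $f_0$ is real and even, so is $\hat f_0$. Also $\hat f_0(0)=c_1'$.

*Prescribing the signs.* Let $F=\mathbb F_{q^2}$, with additive character $\psi(x)=\omega^{\operatorname{Tr}x}$ and quadratic character $\eta$. Every element of the subfield $\mathbb F_q$ is a square in $F$, and in particular $\eta(-1)=1$. Since $4=1$ in $F$, the Gauss sum formula [18] reads

$$
\sum_{x\in F}\psi(ux^2+u'x)=\varsigma\,q\,\eta(u)\,\psi(-u'^2/u)\qquad(u\ne0), \tag{S9}
$$

where $\varsigma=\pm1$ depends only on $q$.

For large $q$ there is an injective $\mathbb F_3$-linear map $\iota:\mathbb F_3^s\to F$ such that

$$
\varsigma\,\eta(\iota v)\,\hat f_0(v)\ge0\qquad\text{for all }v\ne0. \tag{S10}
$$

To find it, choose the images of the basis vectors $e_1,\dots,e_s$ in turn. Because $\eta$ and $\hat f_0$ are even, at step $j$ it suffices to treat the vectors $e_j+v'$ with $v'$ in the span of $e_1,\dots,e_{j-1}$. So $t=\iota e_j$ must give prescribed values $\pm1$ to $\eta(t+u)$, for $r=3^{j-1}$ distinct elements $u$. Expanding $\sum_t\prod_u(1\pm\eta(t+u))$ and applying Weil's bound shows that there are $2^{-r}q^2+O(q)>0$ such $t$. None of the $t+u$ vanishes, so $\iota$ remains injective.

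*The matrix.* Index rows and columns by the additive group $\mathcal H=F\times\mathbb F_q$, of order $M$. Identify a function $\Phi$ on $\mathcal H$ with the matrix $\Phi(h-h')$. The characters of $\mathcal H$ diagonalize all such matrices. For $v\ne0$ and $h=(a,b)$ put

$$
\Phi_v(a,b)=\frac1q\sum_{x\in F}\psi\big((\iota v)(bx^2+ax)\big).
$$

The summands are distinct characters of $\mathcal H$, so every eigenvalue of $\Phi_v$ is $0$ or $M/q=q^2$.

For $b\ne0$, define $y(a,b)\in\mathbb F_3^s$ by requiring $v\cdot y(a,b)=-\operatorname{Tr}((\iota v)a^2/b)$ for all $v$. Since $\eta(b)=1$, Eq. (S9) gives

$$
\Phi_v(a,b)=\begin{cases}\varsigma\,\eta(\iota v)\,\omega^{v\cdot y(a,b)},&b\ne0,\\0,&b=0,\ a\ne0,\\q,&a=b=0.\end{cases} \tag{S11}
$$

The sum $\sum_h\Phi_v(h)$ is an eigenvalue. Hence $\sum_{a}\sum_{b\ne0}\omega^{v\cdot y(a,b)}=O(q^2)$ for all $v\ne0$, and Fourier inversion gives

$$
w_l':=\frac{\#\{(a,b):b\ne0,\ y(a,b)\in Q_l\}}{M-1}=w_l^0+O(1/q).
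$$

Put $c_n''=c_n'-(c_1')^n(q^2-1)/(M-1)$, and let $f$ take the value $z_l(w',c'')$ on $Q_l$. For large $q$ this is well defined, and $f-f_0=O(1/q)$. Define

$$
X(a,b)=\begin{cases}f(y(a,b)),&b\ne0,\\c_1',&b=0,\ a\ne0,\\0,&a=b=0.\end{cases}
$$

The matrix $X$ is symmetric, because $y(-a,-b)=-y(a,b)$ and $f$ is even. Its entries are bounded, and by Eq. (S8) its off-diagonal moments are exactly $c'$.

*The least eigenvalue.* On the trivial character, the eigenvalue of $X$ is $(M-1)c_1'\ge0$. For the other characters, use Eq. (S11) to write

$$
X=c_1'(1-\mathbf 1_{h=0})+(\hat f(0)-c_1')\,\mathbf 1_{b\ne0}+\sum_{v\ne0}\alpha_v\,(\Phi_v-q\,\mathbf 1_{h=0}),
$$

where $\alpha_v=\varsigma\eta(\iota v)\hat f(v)$. On a nontrivial character the three terms behave as follows.

* The first has eigenvalue $-c_1'$.
* The second has eigenvalue $O(q)$, since $\mathbf 1_{b\ne0}$ has eigenvalue $0$ or $-q^2$ and its coefficient is $O(1/q)$.
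* In the third, the $\alpha_v$ are bounded, and $\alpha_v\ge-O(1/q)$ by Eq. (S10). Since $\Phi_v$ has eigenvalue $0$ or $q^2$, this term has eigenvalue at least $-O(q)$.

Thus $X\succeq-O(q)\,I$.

*The spins.* Let $\Sigma=I+\sin(\pi\theta X/2q)$, with the sine taken entrywise. It differs from $I+\pi\theta X/2q$ by an $M\times M$ matrix with entries $O(\theta^3/M)$, and hence with operator norm $O(\theta^3)$. So $\Sigma$ is positive definite for a small fixed $\theta$. By the arcsine law (see, e.g., Ref. [20]), the signs of a centered Gaussian vector with covariance $\Sigma$ have off-diagonal correlations $\frac2\pi\arcsin\Sigma_{hh'}=\theta X(h-h')/q$. ∎

*Proof of Theorem 3.* Let $q$ be the least power of three with $q^2\ge3\tau/\theta$. Then $M=q^3\lesssim\tau^{3/2}\le\delta N$. Let $m$ be the largest odd integer not exceeding $N/M$, so that $mM/N=1-O(\delta)$. For small $\delta$ and large $\tau_0$ we have $q\ge q_0$, and the vector

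$$
c'=\frac{N(N-1)}{m^2M(M-1)}\;c
$$

lies in $U'$ and has $c'_1\ge0$.

Apply Lemma 3 to the distribution given by Lemma 5, with $\rho=\epsilon q/\theta$. This is allowed, since $3m\rho\le3\tau/(\theta q^2)\le1$. Leave the remaining $N-mM$ spins free. The resulting model has

$$
C_n=\frac{m^2M(M-1)}{N(N-1)}\,\rho^n\,c_n'\,(\theta/q)^n=c_n\epsilon^n .
$$

It has at most $M+1$ blocks and deficit at most $M\ln2$, and both are $O(\tau^{3/2})$. ∎
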